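# Asymptotically minimax upgrading and downgrading errors: a leave-one-out analysis of ordinal Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Carrizosa and Martin-Barragan showed that the ordinal classifiers that are Pareto-optimal for the upgrading and downgrading margins are obtained by shifting the thresholds of a maximum-margin classifier. We determine how far these classifiers can be improved when the criteria are the leave-one-out errors themselves. Let $R$ ranks, each contained in a ball of radius $r$, be separable with Euclidean margin $\rho$ in a space of unrestricted dimension, and put $K=r^2/(4\rho^2)$. The classifier that gives a share $t$ of the total margin to upgrading makes at most $K/t+2(R-1)$ upgrading and $K/(1-t)+2(R-1)$ downgrading errors, and both leading terms are sharp. Up to an additive $2R-1$, this curve is the Pareto frontier of the finite worst-case guarantees of all deterministic kernel rules. In contrast, drawing $t$ uniformly at random gives at most $K+2(R-1)$ expected errors of each type, and no rule that keeps both types bounded can bring either below $K-1$. As $K\to\infty$ with $R$ fixed, this one rule is minimax for every cost matrix in a broad class of asymmetric, rank-dependent costs. Under independent sampling we prove its asymptotic optimality within a factor $e$.

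**Keywords** Multiobjective optimization · Support Vector Machines · Ordinal regression · Minimax lower bounds

## 1 Introduction

A classifier for ordered classes can fail in two directions. It may *upgrade* an object, by predicting too high a rank, or *downgrade* it. The two failures seldom cost the same, and their costs are often unknown.

Carrizosa and Martin-Barragan (2011) therefore attached a margin to each direction, $\rho_+$ and $\rho_-$, and maximized both. Their Corollary 8 says that the Pareto-optimal classifiers are obtained by solving one Support Vector Machine (SVM) problem and adding a common number $\Lambda\in(-1,1)$ to all thresholds. We write $\Lambda=2t-1$, so that $t=\rho_+/(\rho_++\rho_-)$.

Margins are only a surrogate for errors. This leaves open which trade-off between the two *errors* is achieved by varying $t$, and whether another method achieves a better one. We answer both questions, with sharp leading constants, for the Euclidean norm in unrestricted dimension and for leave-one-out errors.

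Suppose that each of the $R$ ranks lies in a ball of radius $r$ and that the margin is at least $\rho$. Put $K=r^2/(4\rho^2)$. The leading terms of the worst-case numbers of errors are as follows.

| Rule | Upgrading | Downgrading |
|---|---|---|
| Pareto-optimal classifier with parameter $t$ | $K/t$ | $K/(1-t)$ |
| Frontier of all deterministic kernel rules, $0<t<1$ | $K/t$ | $K/(1-t)$ |
| Pareto-optimal classifier with $t$ uniform on $(0,1)$ | $K$ | $K$ |
| Lower bound for all rules | $K$ | $K$ |

The second and fourth rows refer to rules for which both worst-case numbers are finite. For randomized rules, errors are counted in expectation.

The first two rows show that the Pareto frontier of the margins maps onto the Pareto frontier of the errors among deterministic kernel rules. The last two show that the whole frontier can nevertheless be replaced by its ideal point. The two guarantees improve by the factors $1/t$ and $1/(1-t)$, and no further improvement of the leading terms is possible. The optimal rule picks a member of the same Pareto set at random.

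Carrizosa and Martin-Barragan close by asking about unknown costs that are asymmetric and depend on the rank. We show that the same random rule is asymptotically minimax for all such costs at once, provided that an error by $j$ ranks costs between one and $j$ times the corresponding error by one rank.

Section 2 recalls the model and earlier bounds. Section 3 computes the errors of the Pareto-optimal classifiers, and Section 4 contains the lower bounds. Section 5 treats soft margins. Section 6 gives examples, including some for independent sampling, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Error bounds for SVM. Review of the literature

Let $H$ be an infinite-dimensional real Hilbert space, such as the feature space of a kernel. The upper bounds below hold in $\mathbb R^p$ too, since it is a subspace. A data set $I$ is a finite collection of objects $u$, each with a vector $x^u\in H$ and a rank $c^u\in\{1,\dots,R\}$. The objects of rank $c$ form the set $I^c$.

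The hard-margin ordinal SVM (Shashua and Levin 2003; Chu and Keerthi 2007) solves

$$
\begin{array}{lll}
\min & \tfrac12\|\omega\|^2 &\\
\text{s.t.:} & h_u^+(\omega,\beta):=\langle\omega,x^u\rangle-\beta^{c^u}+1\le 0 & \forall u\in I\setminus I^R\\
& h_u^-(\omega,\beta):=\beta^{c^u-1}-\langle\omega,x^u\rangle+1\le 0 & \forall u\in I\setminus I^1\\
& g_c(\beta):=\beta^c-\beta^{c+1}+2\le 0 & \forall c=1,\dots,R-2.
\end{array}\tag{1}
$$

The last constraints are redundant when all ranks are present. We include them because deleting an object may leave a rank empty. If (1) is feasible, the optimal $\omega$ is unique and lies in the span of the data. The optimal $\beta$ need not be unique, and our results hold for any choice of it.

Given an optimal $(\omega,\beta)$ and $t\in(0,1)$, consider the classifier

$$
x\longmapsto 1+\#\{c:\ \langle\omega,x\rangle\ge\beta^c+2t-1\}.\tag{2}
$$

When all ranks are present, its margins are $\rho_+=2t/\|\omega\|$ and $\rho_-=2(1-t)/\|\omega\|$. The classifiers (2) are then precisely the Pareto-optimal ones for $(\rho_+,\rho_-)$. This is Corollary 8 of Carrizosa and Martin-Barragan (2011), which extends their two-class result of 2006.

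For two classes, the classical bound on the number of leave-one-out errors is $\Delta^2/\rho^2$, where $\Delta$ is the diameter of a ball containing all the data (Vapnik 1998). For a ball of radius $r$ this equals $16K$. Vapnik and Chapelle (2000) refined it by means of the span of the support vectors. Hanneke and Kontorovich (2019) gave a new analysis showing that the expected error of the SVM is minimax up to a constant factor.

The idea of bounding the effect of deleting an object by its Lagrange multiplier times a squared distance is found in Jaakkola and Haussler (1999), Joachims (2000), Vapnik and Chapelle (2000) and Zhang (2003). When there is no threshold, it yields the bound $r^2/\rho^2$ for data of norm at most $r$. Our Lemma 3 builds on this idea. Its additional step is to measure distances from the multiplier-weighted mean of each rank. As a result, free thresholds cost nothing in the leading term, and only the radii of the individual ranks matter.

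Unequal margins have been studied by Li et al. (2002), Cao et al. (2019) and Gottlieb et al. (2020), among others. We know of no earlier determination of the minimax frontier of the two errors under a margin assumption, even for $R=2$.

We also borrow several standard tools. The worst-case leave-one-out viewpoint is that of Haussler et al. (1994). Turning a score into a randomized prediction is common in online learning (Cesa-Bianchi and Lugosi 2006). Orthogonal vectors are the usual hard instances for margin classifiers, and Ramsey's theorem was used to symmetrize learning rules by Alon et al. (2019).

## 3 Leave-one-out errors for separable classes

Fix $r,\rho>0$ and let $K=r^2/(4\rho^2)$.

**Definition 1** A data set $I$ is *admissible* if each $I^c$ lies in a ball of radius $r$ and Problem (1) has a feasible solution with $\|\omega\|\le1/\rho$.

The balls may have different centres, and the size of $I$ is unrestricted. When all ranks are present, the second condition says that the maximal margin is at least $\rho$.

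A *rule* receives an unordered training set and a vector $x$, and predicts a rank for $x$, possibly at random. It may know $r$ and $\rho$.

**Definition 2** Predict the rank of each $u\in I$ by applying a rule to the training set $I\setminus\{u\}$ and the vector $x^u$. Let $U(I)$ and $D(I)$ be the expected numbers of upgraded and downgraded objects. Their suprema over admissible $I$ are denoted by $U^*$ and $D^*$.

A *shift rule* solves (1) on the training set, independently draws $t$ from a given law on $(0,1)$, and predicts by (2). We speak of a *fixed shift* if $t$ is constant, and of the *uniform shift* if $t$ is uniform. These rules use neither $r$ nor $\rho$.

Let $(\omega^u,\beta^u)$ be any optimal solution of (1) for $I\setminus\{u\}$, and set

$$
d_u^\pm=\tfrac12\max\{0,\ h_u^\pm(\omega^u,\beta^u)\}.
$$

A shift rule upgrades $u$ if and only if $t\le d_u^+$. It downgrades $u$ if and only if $1-t<d_u^-$. The next lemma shows that all thresholds share a single budget $K$.

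**Lemma 3** *For every admissible $I$ there are $K_1,\dots,K_{R-1}\ge0$ with $\sum_cK_c\le K$ such that, for all $c<R$ and $\ell>0$,*

$$
\sum_{u\in I^c}\min\{\ell,d_u^+\}\le K_c+2\ell,\qquad
\sum_{u\in I^{c+1}}\min\{\ell,d_u^-\}\le K_c+2\ell .
$$

The proof is given in Appendix A.1.

To the law of $t$ we associate the numbers

$$
\kappa_+=\sup_{0<s<1}\frac{\Pr(t\le s)}{s},\qquad
\kappa_-=\sup_{0<s<1}\frac{\Pr(t\ge s)}{1-s},
$$

both of which lie in $[1,\infty]$.

**Theorem 4** *Every shift rule satisfies*

$$
U^*\le\kappa_+K+2(R-1),\qquad D^*\le\kappa_-K+2(R-1).
$$

*In particular, the fixed shift $t$ satisfies*

$$
U^*\le\frac Kt+2(R-1),\qquad D^*\le\frac K{1-t}+2(R-1).\tag{3}
$$

The proof is given in Appendix A.2.

With $\rho_+=2t\rho$ and $\rho_-=2(1-t)\rho$, the leading terms in (3) are

$$
\frac{r^2}{\rho_+(\rho_++\rho_-)}\qquad\text{and}\qquad\frac{r^2}{\rho_-(\rho_++\rho_-)} .
$$

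Thus, as one margin is given up, the corresponding error grows like its inverse, and not like the inverse square that the classical bound suggests. We now show that these bounds are attained.

*Example 5* Fix $c<R$ and an orthonormal sequence $e_0,e_1,\dots$ in $H$. A data set has *type* $(k,m)$ if it consists of $k+m$ distinct vectors $re_i$ with $i\ge1$, of which $k$ have rank $c$ and $m$ have rank $c+1$.

Let $k,m\ge1$ and write $\beta^c=1-2s$. For given $s$, the least feasible value of $\|\omega\|^2$ is

$$
\frac4{r^2}\left(k\max\{s,0\}^2+m\max\{1-s,0\}^2\right).
$$

Its unique minimizer is $s=m/(k+m)$. Hence the data set is admissible if and only if

$$
Z(k,m):=\frac{km}{k+m}\le K.
$$

If $km=0$, it is admissible with $\omega=0$.

A deleted object is orthogonal to all the others, so its score is $0$. For $k,m\ge2$, the calculation above, applied to the types $(k-1,m)$ and $(k,m-1)$, shows that

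$$
\begin{aligned}
&\text{an object of rank }c\text{ is upgraded} &&\iff\quad t\le \frac m{k+m-1},\\
&\text{an object of rank }c+1\text{ is downgraded} &&\iff\quad t>\frac{m-1}{k+m-1}.
\end{aligned}\tag{4}
$$

Both conditions can hold together, and then every object is misclassified.

**Proposition 6** *Let $K\ge5$ and $s\in(0,1)$. There is an admissible $I$ on which every shift rule satisfies*

$$
U(I)\ge\Big(\frac{K-1}{s}-2\Big)\Pr(t\le s),\qquad
D(I)\ge\Big(\frac{K-1}{1-s}-2\Big)\Pr(t\ge s).
$$

*Consequently, for fixed $R$ and a fixed law of $t$, we have $U^*/K\to\kappa_+$ and $D^*/K\to\kappa_-$ as $K\to\infty$.*

The proof is given in Appendix A.3. For a fixed shift, the choice $s=t$ attains both leading terms of (3) on the same data set.

## 4 Simultaneous minimization of both errors. The separable case

We now compare the shift rules with other methods. Call a deterministic rule a *kernel rule* if, for each training set, its prediction depends on $x$ only through $\|x\|$ and the inner products of $x$ with the training vectors. The dependence on the training set is arbitrary.

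This class contains the one-against-one and one-against-all SVM and nearest-neighbour rules. It also contains every deterministic way of selecting a Pareto-optimal classifier after inspecting the training data.

**Theorem 7** (Frontier of deterministic kernel rules) *Every deterministic kernel rule with finite $U^*$ and $D^*$ satisfies*

$$
\frac1{U^*+1}+\frac1{D^*+1}\le\frac1K.\tag{5}
$$

*Hence some fixed shift makes at most $U^*+2R-1$ upgrading errors and at most $D^*+2R-1$ downgrading errors on every admissible data set.*

The proof is given in Appendix A.4.

Once randomization is allowed, the trade-off disappears from the leading terms.

**Theorem 8** (Frontier of all rules)

(i) *The uniform shift satisfies $U^*\le K+2(R-1)$ and $D^*\le K+2(R-1)$.*

(ii) *Every rule with finite $U^*$ and $D^*$ satisfies $U^*\ge K-1$ and $D^*\ge K-1$.*

(iii) *For fixed $R$, the uniform law is the only fixed law of $t$ for which both $U^*/K\to1$ and $D^*/K\to1$ as $K\to\infty$.*

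The proof is given in Appendix A.5.

One might still hope to gain by knowing the costs. Let $\gamma(c,c')$ be the cost of predicting $c'$ for an object of rank $c$, with $\gamma(c,c)=0$. Put $a_c=\gamma(c,c+1)$ and $b_c=\gamma(c+1,c)$. We assume that, for all $j\ge1$ for which the ranks exist,

$$
0<a_c\le\gamma(c,c+j)\le ja_c,\qquad 0<b_c\le\gamma(c+1,c+1-j)\le jb_c .\tag{6}
$$

This covers the 0/1 error, the absolute deviation and the truncated absolute deviation, each with arbitrary positive weights depending on the rank and the direction.

**Theorem 9** (One rule for all costs) *Assume (6) and let $\Gamma=\max_c(a_c+b_c)$.*

(i) *On every admissible data set, the total expected leave-one-out cost of the uniform shift is at most $\Gamma\,(K+2(R-1)^2)$.*

(ii) *Every rule, even one designed for these costs, has total expected leave-one-out cost at least $\Gamma\,(K-2\sqrt K)$ on some admissible data set.*

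The proof is given in Appendix A.6.

For instance, let every upgrading error cost $a$ and every downgrading error cost $b$. By (3) and Proposition 6, the asymptotically best fixed shift has $\rho_+/\rho_-=\sqrt{a/b}$, and its worst-case cost has leading term $(\sqrt a+\sqrt b)^2K$. The uniform shift achieves $(a+b)K$ without knowing $a$ or $b$.

*Remark 10* The lower bounds in Theorems 7–9 use data sets of type $(k,m)$, which lie in a single ball of radius $r$. Assuming one ball for all the data would therefore not change the results.

Alternatively, the unused ranks can be filled. Place one object at $(c'-c)Te_0$ for each rank $c'<c$, and one at $(c'-c-1)Te_0$ for each rank $c'>c+1$. Adding $(4/T)e_0$ to $\omega$ separates these objects and increases $\|\omega\|^2$ by $16/T^2$. In each proof $Z(k,m)$ stays below a constant smaller than $K$, so admissibility is preserved for large $T$.

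## 5 The non-separable case: soft margins

For $C>0$, let $V(I)$ be the optimal value of

$$
\begin{array}{ll}
\min & \|\omega\|^2+C\displaystyle\sum_{u\notin I^R}\max\{0,h_u^+\}^2+C\sum_{u\notin I^1}\max\{0,h_u^-\}^2\\
\text{s.t.:} & \beta^c+2\le\beta^{c+1}\qquad\forall c=1,\dots,R-2.
\end{array}\tag{7}
$$

For $R=2$ this is Problem (21) of Carrizosa and Martin-Barragan (2011). For $R\ge3$ they require only $\beta^c\le\beta^{c+1}$, whereas our proof needs the stronger spacing in (7).

**Corollary 11** *Fix $r,C,K>0$. Let shift rules solve (7) instead of (1). Call $I$ admissible when each $I^c$ lies in a ball of radius $r$ and $(r^2+1/C)\,V(I)\le4K$. With these definitions, Lemma 3, Theorem 4, Proposition 6 and Theorems 7–9 hold unchanged.*

The proof is given in Appendix A.7.

This gives the range $\Lambda\in(-1,1)$ a meaning for non-separable data: a uniform draw from it is asymptotically minimax for both errors.

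## 6 Illustrative examples and independent sampling

Take $R=2$ and $K=100$. Formula (4) gives the following values of $(U,D)$.

| Type | $t$ | Fixed shift | Bound (3) | Uniform shift |
|---|---|---|---|---|
| $(200,200)$ | $1/2$ | $(200,200)$ | $(202,202)$ | $(100.25,\ 100.25)$ |
| $(125,500)$ | $4/5$ | $(125,500)$ | $(127,502)$ | $(100.16,\ 100.16)$ |

On no admissible data set does the uniform shift exceed $102$ expected errors of either type. No rule with two finite guarantees can bring either below $99$.

Now let $n$ training objects and one test object be drawn independently from a distribution $P$. Call $P$ admissible if its finite samples are almost surely admissible. We take all rules to be measurable.

By exchangeability, the expected cost on the test object equals the expected leave-one-out cost of a sample of size $n+1$, divided by $n+1$. All our upper bounds therefore transfer after division by $n+1$. Lower bounds do not transfer in this way, but distributions modelled on Example 5 give the following.

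**Proposition 12** *In the separable case, let the suprema below range over admissible distributions.*

(i) *For the fixed shift $t$,*

$$
\liminf_{K\to\infty}\ \liminf_{n\to\infty}\ \frac nK\sup_P\Pr(\text{upgrading})\ \ge\ \varphi(t):=\sup_{\lambda>0}\Big(\lambda e^{-\lambda}+\frac{1-t}{t}\,\frac{\lambda}{e^\lambda-1}\Big).
$$

*The same holds for downgrading, with $\varphi(1-t)$.*

(ii) *For fixed costs satisfying (6) and any rule, which may depend on $K$ and $n$,*

$$
\liminf_{K\to\infty}\ \liminf_{n\to\infty}\ \frac nK\sup_P\mathbb E(\text{cost})\ \ge\ \frac\Gamma e .
$$

The proof is given in Appendix A.8.

Letting $\lambda\to0$ or taking $\lambda=1$ gives $\varphi(t)\ge\max\{1-t,1/e\}/t$. Thus the factor $1/t$ in (3) has the right order under independent sampling too, and its constant is sharp as $t\to0$.

Taking $\lambda=0.4$ gives $\varphi(t)>1.08$ for $t\le1/2$. In the larger of the two worst-case error probabilities, every fixed shift is therefore asymptotically worse than the uniform shift. By (ii) and Theorem 9(i), the uniform shift is asymptotically within a factor $e$ of the best rule.

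## 7 Conclusions

For the Euclidean norm in unrestricted dimension, the classifiers that are Pareto-optimal for the two margins are also Pareto-optimal for the two worst-case leave-one-out errors. This holds among deterministic kernel rules with finite guarantees, up to an additive $2R-1$. A uniformly random choice among these classifiers reaches the ideal point of that frontier. It is asymptotically minimax for all costs satisfying (6).

Three questions remain open. We have not closed the factor $e$ under independent sampling. For $R\ge3$, we have not treated soft margins with thresholds less than $2$ apart. Finally, the description of the Pareto set is valid for every norm, whereas Lemma 3 relies on an inner product.

## Appendix: Proofs of the results

### A.1 Proof of Lemma 3

Let $(\omega,\beta)$ solve (1) for $I$. Restricted to the span of the data, (1) is a finite-dimensional convex quadratic program. It therefore has nonnegative Lagrange multipliers $\alpha_u^+,\alpha_u^-,\mu_c$ for the three groups of constraints. Put

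$$
A_c^+=\sum_{u\in I^c}\alpha_u^+,\qquad A_c^-=\sum_{u\in I^{c+1}}\alpha_u^-,\qquad \mu_0=\mu_{R-1}=0 .
$$

For every $(\omega',\beta')$ we have

$$
\sum_u\alpha_u^+h_u^+(\omega',\beta')+\sum_u\alpha_u^-h_u^-(\omega',\beta')+\sum_c\mu_cg_c(\beta')=\langle\omega,\omega-\omega'\rangle.\tag{8}
$$

Indeed, the left side is affine. It has gradient $(-\omega,0)$ by stationarity, and it vanishes at $(\omega,\beta)$ by complementary slackness.

Stationarity with respect to $\beta^c$ reads $A_c^++\mu_{c-1}=A_c^-+\mu_c$. Call this common value $B_c$. Evaluating (8) at $(0,0)$ gives $2\sum_cB_c=\|\omega\|^2\le1/\rho^2$. Define $K_c=r^2B_c/2$. Then

$$
\sum_cK_c\le K,\qquad \tfrac12r^2A_c^\pm\le K_c .
$$

Fix $c<R$, and let $u\in I^c$ have $d_u^+>0$. At $(\omega^u,\beta^u)$, all constraints that do not involve $u$ hold. If $c>1$, then $h_u^++h_u^-=g_{c-1}\le0$, so $h_u^-<0$ at this point as well. Therefore (8) yields

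$$
\langle\omega,\omega-\omega^u\rangle\le2\alpha_u^+d_u^+ .
$$

Since $(\omega,\beta)$ is feasible for $I\setminus\{u\}$, the optimality of $(\omega^u,\beta^u)$ gives $\langle\omega^u,\omega-\omega^u\rangle\ge0$. Subtracting, we obtain

$$
\|\omega^u-\omega\|^2\le2\alpha_u^+d_u^+.\tag{9}
$$

Moreover, $h_u^+=2d_u^+$ and $h_v^+\le0$ at $(\omega^u,\beta^u)$ for $v\neq u$, so

$$
\langle\omega^u,x^u-x^v\rangle\ge2d_u^+\qquad\forall v\in I^c\setminus\{u\}.\tag{10}
$$

Suppose first that $A_c^+=0$. Then $\omega^u=\omega$ by (9), and (10) shows that $u$ is the unique maximizer of $\langle\omega,x^v\rangle$ over $v\in I^c$. So at most one object of $I^c$ has $d_u^+>0$, and the sum to be bounded is at most $\ell$.

Suppose now that $A_c^+>0$. For $v\in I^c$ put $\pi_v=\alpha_v^+/A_c^+$, and let $\bar x=\sum_{v\in I^c}\pi_vx^v$. If $\pi_v>0$, then $h_v^+(\omega,\beta)=0$, whence $\langle\omega,x^u-x^v\rangle\le0$. Averaging this inequality and (10) with the weights $\pi_v$, we get

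$$
\langle\omega^u-\omega,\ x^u-\bar x\rangle\ge2(1-\pi_u)\,d_u^+ .
$$

The Cauchy–Schwarz inequality and (9) now give

$$
(1-\pi_u)^2\,d_u^+\le\tfrac12\,\alpha_u^+\|x^u-\bar x\|^2 .
$$

This is trivially true also when $d_u^+=0$. The mean $\bar x$ minimizes $z\mapsto\sum_u\pi_u\|x^u-z\|^2$. Comparing it with the centre of a ball of radius $r$ containing $I^c$, we find

$$
\sum_{u\in I^c}(1-\pi_u)^2\,d_u^+\le\tfrac12A_c^+r^2\le K_c .
$$

Since $1\le(1-\pi_u)^2+2\pi_u$, we have

$$
\min\{\ell,d_u^+\}\le(1-\pi_u)^2d_u^++2\pi_u\ell .
$$

Summing over $I^c$ proves the first inequality of the lemma.

The second follows by reversing the order of the ranks and replacing $x^u$ by $-x^u$ and $\beta^c$ by $-\beta^{R-c}$. This interchanges $h^+$ and $h^-$, together with their multipliers. ∎

### A.2 Proof of Theorem 4

We may assume that $\kappa_+$ is finite. Since $\kappa_+\ge1$, the probability that $u$ is upgraded satisfies

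$$
\Pr(t\le d_u^+)\le\min\{1,\kappa_+d_u^+\}=\kappa_+\min\{1/\kappa_+,\ d_u^+\}.
$$

Apply Lemma 3 with $\ell=1/\kappa_+$ and sum over $c$. Downgrading is handled in the same way. For a fixed shift, $\kappa_+=1/t$ and $\kappa_-=1/(1-t)$. ∎

### A.3 Proof of Proposition 6

Put

$$
N=\Big\lfloor\frac{K-1}{s(1-s)}\Big\rfloor,\qquad m=\lceil s(N-1)\rceil,\qquad k=N-m.
$$

Then $|m-sN|<1$. The function $y\mapsto y(N-y)/N$ is 1-Lipschitz on $[0,N]$, so $Z(k,m)\le Ns(1-s)+1\le K$. A data set of type $(k,m)$ is thus admissible. Furthermore,

$$
k\ge\frac{K-1}s-2\ge2,\qquad m\ge\frac{K-1}{1-s}-2\ge2,\qquad \frac{m-1}{N-1}<s\le\frac m{N-1}.
$$

The two inequalities now follow from (4). Divide them by $K$, let $K\to\infty$, and take the supremum over $s$. Together with Theorem 4, this gives the limits. ∎

### A.4 Proof of Theorem 7

As the rule is deterministic, $k=U^*+1$ and $m=D^*+1$ are positive integers. Suppose that (5) fails, that is, $Z(k,m)<K$. Then all data sets of type $(k,m-1)$ or $(k-1,m)$ are admissible.

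Given a set $S$ of $k+m-2$ positive integers, form a training set from the vectors $re_i$, $i\in S$. Give rank $c$ to the $k-1$ smallest indices and rank $c+1$ to the others. All vectors $re_j$ with $j\notin S$ have the same norm and are orthogonal to the training vectors, so they receive the same prediction. Colour $S$ *high* if this prediction exceeds $c$, and *low* otherwise.

Ramsey's theorem (1930) states that, for any two-colouring of the subsets of $\mathbb N$ of a given finite size, some infinite set has all its subsets of that size in one colour. Take $k+m-1$ indices from such a set.

If the colour is high, give rank $c$ to the first $k$ indices and rank $c+1$ to the rest. Deleting any object of rank $c$ leaves one of the training sets above. All $k$ of these objects are therefore upgraded, contradicting $k>U^*$.

If the colour is low, give rank $c+1$ to the last $m$ indices and rank $c$ to the rest. All $m$ objects of rank $c+1$ are then downgraded, contradicting $m>D^*$. This proves (5).

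Finally, let $t=K/(U^*+1)$. By (5), $t\in(0,1)$ and $K/(1-t)\le D^*+1$. The last assertion follows from (3). ∎

### A.5 Proof of Theorem 8

The uniform law has $\kappa_+=\kappa_-=1$, so (i) follows from Theorem 4. Conversely, $\kappa_+=\kappa_-=1$ means that $\Pr(t\le s)\le s$ and $\Pr(t<s)\ge s$ for all $s\in(0,1)$, so $t$ is uniform. With Proposition 6, this proves (iii).

For (ii), fix a rule, a rank $c<R$ and the vectors $re_1,\dots,re_N$. For $0\le j<N$, perform the following experiment. Choose a test vector uniformly among them. Give rank $c$ to a uniformly chosen set of $j$ of the other vectors, and rank $c+1$ to the rest. Let $\theta_j$ be the probability that the rule, trained on these $N-1$ objects, predicts a rank above $c$ for the test vector.

Now take a uniformly random data set of type $(k,N-k)$ on these vectors. By counting pairs consisting of a data set and a deleted object,

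$$
\begin{aligned}
\mathbb E\,\#\{\text{upgraded objects of rank }c\}&=k\,\theta_{k-1}&&(k\ge1),\\
\mathbb E\,\#\{\text{downgraded objects of rank }c+1\}&=(N-k)(1-\theta_k)&&(k<N).
\end{aligned}\tag{11}
$$

We may assume $K>1$. Let $k=\lceil K\rceil-1$. The types $(k,N-k)$ and $(k-1,N-k+1)$ have $Z\le k<K$ for every $N>k$. Hence

$$
U^*\ge k\theta_{k-1},\qquad D^*\ge(N-k+1)(1-\theta_{k-1}),
$$

and so

$$
U^*\ge k\Big(1-\frac{D^*}{N-k+1}\Big).
$$

Letting $N\to\infty$ gives $U^*\ge k\ge K-1$. The bound on $D^*$ is symmetric. ∎

### A.6 Proof of Theorem 9

(i) Consecutive thresholds are at least $2$ apart. An object $u\in I^c$ can therefore be upgraded by $j$ or more ranks only if $t\le d_u^+-(j-1)$. For uniform $t$, the expected number of ranks by which $u$ is upgraded is thus at most

$$
\sum_{j=1}^{R-1}\Pr(t\le d_u^+-j+1)=\min\{R-1,\ d_u^+\}.
$$

The analogous bound holds for downgrading. By (6) and Lemma 3 with $\ell=R-1$, the total expected cost is at most

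$$
\sum_c(a_c+b_c)\big(K_c+2(R-1)\big)\le\Gamma\big(K+2(R-1)^2\big).
$$

(ii) We may assume $K>4$. Choose $c$ with $a_c+b_c=\Gamma$, and write $a=a_c$, $b=b_c$. Let $s=\lceil\sqrt K\rceil<K$ and

$$
M=\Gamma(K-s),\qquad k_0=\lceil M/a\rceil,\qquad m_0=\lceil M/b\rceil,\qquad N=k_0+m_0+s-1 .
$$

For $k=k_0,\dots,k_0+s-1$ we have

$$
M/a\le k<M/a+s,\qquad M/b\le N-k<M/b+s .
$$

The partial derivatives of $Z$ are positive and their sum is at most $1$. Consequently

$$
Z(k,N-k)<Z(M/a,M/b)+s=M/\Gamma+s=K,
$$

so these $s$ types are admissible.

By (6) and (11), the average cost over data sets of type $(k,N-k)$ is at least

$$
ak\theta_{k-1}+b(N-k)(1-\theta_k)\ge M(1+\theta_{k-1}-\theta_k).
$$

The sum of the right sides over the $s$ values of $k$ telescopes and is at least $M(s-1)$. Some admissible data set therefore has cost at least

$$
M\Big(1-\frac1s\Big)=\Gamma\Big(K-(s-1)-\frac Ks\Big)\ge\Gamma\,(K-2\sqrt K).\qquad∎
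$$

### A.7 Proof of Corollary 11

We use the standard reduction of squared slacks to a hard margin (Cristianini and Shawe-Taylor 2000). Take orthonormal vectors $f_u$, $u\in I$, in an auxiliary space, and set $\hat x^u=(x^u,f_u/\sqrt C)$. Each rank now lies in a ball of squared radius $r^2+1/C$.

The vector $\hat\omega=(\omega,\sqrt C\sum_u\eta_uf_u)$ has squared norm $\|\omega\|^2+C\sum_u\eta_u^2$, and it gives $u$ the score $\langle\omega,x^u\rangle+\eta_u$. Under the spacing constraints, $h_u^++h_u^-\le0$ whenever both terms are defined. Hence the least $\eta_u^2$ that makes the constraints of $u$ hold is

$$
\max\{0,h_u^+\}^2+\max\{0,h_u^-\}^2,
$$

where undefined terms are omitted. Thus (7) is equivalent to (1) for the vectors $\hat x^u$, and $V(I)$ is the optimal value of $\|\hat\omega\|^2$.

The optimal $\hat\omega$ for $I\setminus\{u\}$ has no component along $f_u$. The two problems therefore give the same leave-one-out predictions, and all the upper bounds follow.

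A data set of type $(k,m)$ is mapped to orthogonal vectors of squared norm $r^2+1/C$. It satisfies $(r^2+1/C)V(I)=4Z(k,m)$ and (4). These are the only properties of Example 5 used in Appendices A.3–A.6. ∎

### A.8 Proof of Proposition 12

(i) Fix $\lambda>0$, let $q=1-e^{-\lambda}$, and fix $\sigma>qt/(1-t)$. Put $k=\lfloor K(1+1/\sigma)\rfloor$ and $m=\lfloor K(1+\sigma)\rfloor$, so that $Z(k,m)\le K$.

On a data set of type $(k,m)$, give mass $\lambda/n$ to each object of rank $c$. Divide the remaining mass equally among the objects of rank $c+1$. Repeated objects do not affect (1), so this distribution is admissible.

The test object is an unseen object of rank $c$ with probability $(k\lambda/n)(1-\lambda/n)^n$. Condition on this event and let $n\to\infty$. With probability tending to one, all $m$ objects of rank $c+1$ are in the training sample. The number $B$ of distinct objects of rank $c$ in that sample converges in law to a binomial variable with parameters $k-1$ and $q$.

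By Example 5, the test object is upgraded if $B\ge1$ and $m/(m+B)>t$. As $K\to\infty$, the probability of this event tends to one, because $m/(m+B)\to\sigma/(\sigma+q)>t$ in probability.

The lower limit in (i) is thus at least $\lambda e^{-\lambda}(1+1/\sigma)$. Let $\sigma$ decrease to $qt/(1-t)$ and take the supremum over $\lambda$. Downgrading is symmetric.

(ii) Choose $c,a,b$ as in Appendix A.6 and fix $\varepsilon\in(0,1)$. Put

$$
p=\frac b{a+b},\qquad N=\Big\lfloor\frac{(1-\varepsilon)K}{p(1-p)}\Big\rfloor .
$$

Give mass $1/n$ to each of $re_1,\dots,re_N$. Independently assign to each of them rank $c$ with probability $p$, and rank $c+1$ otherwise. Put the remaining mass on $re_{N+1}$, with rank $c+1$. By the law of large numbers, the probability $\delta_K$ that the resulting distribution is not admissible tends to $0$ as $K\to\infty$. It does not depend on $n$.

We count costs only on the first $N$ vectors, charging $a$ for upgrading rank $c$ and $b$ for downgrading rank $c+1$. By (6), this does not exceed the true cost.

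The rank of an unseen vector is independent of the training sample. Any prediction for it therefore has expected charge $ap=b(1-p)=\Gamma p(1-p)$. On the other hand, the expected charge under any one of these distributions is at most $\Gamma N/n$. Hence some admissible distribution has expected cost at least

$$
\frac{\Gamma N}{n}\Big(p(1-p)\Big(1-\frac1n\Big)^n-\delta_K\Big).
$$

Multiply by $n/K$, and let $n\to\infty$, then $K\to\infty$, and finally $\varepsilon\to0$. ∎
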